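\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Em}{\mathbf{E}}
\newcommand{\slk}{\operatorname{sl}}

\title{Inconsistent Planning: How many options must be taken away?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A present-biased agent who walks through a task graph with $n$ vertices may pay exponentially more than the optimum. Dementiev, Fomin and Ignatiev (2022) let the agent break ties by tossing a coin, and asked about lowering his expected cost by deleting few arcs. We determine, up to logarithmic factors, how many deletions are needed in the worst case to bring the cost within a factor $1+\varepsilon$ of the original optimum. Our agent chooses uniformly among the options that look within a factor $1+\gamma$ of the best one. The bias and $\varepsilon$ are fixed, and $\gamma=n^{-c}$ for a constant $c>1$.

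The answer is $\widetilde\Theta(n)$ for a guarantee with high probability, $\widetilde\Theta(n^{4/3})$ for a guarantee in expectation, and $\widetilde\Theta(n^{3/2})$ for certainty. More generally, failure probability $\delta\le 1/2$ takes $\widetilde\Theta(n\min\{\log(1/\delta),\sqrt n\})$ deletions. The upper bounds are achieved in polynomial time, do not depend on the weights, and hold also for exact ties ($\gamma=0$). The superlinear lower bounds use $\gamma>0$. We also prove that, already for exact ties, deciding whether $k$ deletions can lower the expected cost is W[1]-hard. This answers the question of Dementiev, Fomin and Ignatiev.
\end{abstract}

\section{Introduction}

\emph{Choice reduction} is the practice of helping people by taking some of their options away. Why does a lecturer refuse late homework? Why does a saver choose an account that forbids withdrawals? For a person who keeps to his plans, an additional option does no harm. For a person with \emph{present bias}, who gives today's effort more weight than tomorrow's~\cite{Akerlof}, it is one more chance to go astray.

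Kleinberg and Oren~\cite{KO} described such a person as an agent who looks for a cheap path in a graph, and showed that he may overpay by a factor exponential in the number of vertices. A task designer can prevent this by deleting every arc outside one shortest path. However, each deleted arc is a rule that somebody has to enforce, and there may be quadratically many of them. We ask how many rules are really needed. We begin with an example.

\medskip\noindent\textbf{Example.}
Carol has $m$ days $v_1,\dots,v_m$ to file a tax return. Waiting a day is free, and on the last day she can file by herself at cost $1$. On any day she can instead turn, for free, to one of $m$ advisers $u_1,\dots,u_m$. Filing with an adviser costs $1+x$ for a tiny $x>0$. Every adviser also offers the extensions $z_1,\dots,z_m$. Taking an extension is free, but filing after it costs $3$. Suppose that Carol counts future costs at a quarter of their value. When the time comes to file by herself, an adviser looks cheaper. When the time comes to file with the adviser, an extension looks cheaper. She pays $3$ instead of $1$.

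\medskip\noindent\textbf{The Model.}
A \emph{time-inconsistent planning model} is a tuple $(G,w,s,t,\beta,\gamma)$ consisting of the following.
\begin{itemize}
\item The \emph{task graph} $G$ is an acyclic digraph on $n$ vertices without parallel arcs.
\item Every arc $e$ has a rational weight $w(e)\ge0$.
\item The agent walks from $s$ to $t$. We write $d(v)$ for the distance from $v$ to $t$ and assume that $D=d(s)$ is positive and finite.
\item The rational $\beta\in(0,1)$ is the \emph{present-bias parameter}. We put $b=1/\beta$.
\item The number $\gamma\ge0$ is the agent's \emph{doubt}.
\end{itemize}
The \emph{perceived cost} of an arc is $\zeta(vu)=w(vu)+\beta d(u)$. An arc leaving $v$ is \emph{admissible} if its perceived cost is at most $1+\gamma$ times the least perceived cost of an arc leaving $v$. At each vertex the agent takes an admissible arc chosen uniformly at random.

For $\gamma=0$ this is the coin-tossing agent of Dementiev, Fomin and Ignatiev~\cite{DFI}, with equal probabilities on tied arcs. A positive $\gamma$ expresses the old idea that very small differences go unnoticed~\cite{Luce}. Our $\gamma$ will be at most $1/n$.

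If the designer deletes a set of arcs $F$, then the agent plans in $G-F$. We denote the distances and perceived costs in this graph by $d_F$ and $\zeta_F$.

\begin{definition}[Cost of irrationality after deletion]
The random variable $X_F$ is the weight of the agent's path in $G-F$ divided by $D$. If $G-F$ has no $s$-$t$ path, then $X_F=\infty$.
\end{definition}

The denominator is the optimum of the \emph{original} graph. Otherwise the designer could reach ratio $1$ by leaving a single path, however expensive. Since $d_F(s)\ge D$, our upper bounds hold for the other normalization too.

\medskip\noindent\textbf{Example cont.}
Let $\gamma=x$, so that before the last day Carol cannot tell waiting from turning to an adviser. Suppose that her tax return is a part of a larger project. Then the designer has a reason to keep all distances intact, because changing them may change Carol's earlier decisions. Under this restriction, being sure that she takes no extension requires $m^2$ deletions: each adviser must lose either all $m$ incoming arcs or all $m$ extensions.

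The coin offers a much cheaper repair. Remove the extensions of $u_1$, and on each of the first $j<m$ days hide all advisers except $u_1$. This takes at most $(j+1)m$ deletions, changes no distance, and fails with probability $2^{-j}$.

\medskip\noindent\textbf{Our contribution.}
We study the following problem.

\medskip
\noindent\fbox{\begin{minipage}{0.95\textwidth}
\textsc{Reducing the Cost of Irrationality}\\
\textbf{Input:} A time-inconsistent planning model and $\varepsilon\in(0,1)$.\\
\textbf{Task:} Find a small set of arcs $F$ such that $X_F\le1+\varepsilon$ holds with a given probability, or in expectation, or with certainty.
\end{minipage}}
\medskip

Our main result is the worst-case size of $F$ in all three versions. For fixed $\beta$ and $\varepsilon$, the bounds are as follows. Logarithms are binary unless a base is shown, and $\widetilde\Theta$ hides powers of $\log n$.

\begin{center}
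\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Guarantee & Always sufficient & Sometimes necessary (Theorem~\ref{thm:lower})\\
\hline
probability $1-\delta\ge\frac12$ & $\Oh(n\log n\log\frac n\delta)$ (Theorem~\ref{thm:whp}) & $\Omega(n\min\{\log\frac1\delta,\sqrt n\}/\log^3n)$\\
expectation & $\Oh(n^{4/3}\log^{2/3}n)$ (Theorem~\ref{thm:exp}) & $\Omega(n^{4/3}/\log^2n)$\\
certainty & $\Oh(n^{3/2})$ (Theorem~\ref{thm:sure}) & $\Omega(n^{3/2}/\log^3n)$\\
\hline
\end{tabular}
\end{center}

\begin{itemize}
\item The upper bounds hold for all weights and all $0\le\gamma\le\beta\varepsilon/(8n)$. The sets $F$ are found in polynomial time.
\item The lower bounds hold for $n^{-c}\le\gamma\le1/n$, where $c$ is any constant. They allow deletions that change distances, and they persist even if the designer only wants a cost of irrationality below $\sqrt n$.
\item For exact ties, $\Omega(n)$ deletions are still necessary (Lemma~\ref{lem:ladder}). If the ties are exact and the weights are integers, then $\Oh(n\log(2D))$ deletions make the agent exactly optimal (Corollary~\ref{cor:int}).
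\end{itemize}

Certainty is what the designer needs against an agent who may resolve his doubts in any way. Thus the coin does more than make the cost of irrationality well defined. An agent who tosses it can be guided, with high probability, by almost linearly many deletions, while an agent who decides arbitrarily may require about $n^{3/2}$.

We then turn to individual instances. Dementiev, Fomin and Ignatiev~\cite{DFI} asked whether it is fixed-parameter tractable in $k$ to lower the expected cost of irrationality by deleting $k$ arcs or vertices. Theorem~\ref{thm:hard} shows that this problem is W[1]-hard for $\gamma=0$ and every fixed $\beta$. Moreover, for every fixed $\alpha\in(0,1)$, it is NP-hard to tell whether $n^\alpha$ deletions make the agent almost optimal or $n^{1-\alpha}$ deletions have no effect on his cost.

\medskip\noindent\textbf{Related Work.}
The closest work is~\cite{DFI}, which introduces random tie-breaking and studies how to compute the distribution, the expectation and the maximum of the cost. Our three guarantees correspond to these three statistics.

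Arc deletion has mostly been studied as a way to prevent abandonment, with no limit on the number of deleted arcs. Kleinberg and Oren~\cite{KO} posed the problem of finding such a motivating subgraph. Tang et al.~\cite{Tang} and Albers and Kraft~\cite{AK} proved it NP-hard, and Fomin and Str{\o}mme~\cite{FS} studied its parameterized complexity. Belova et al.~\cite{B24,B26} bound the number of deletions and ask for a route through prescribed arcs. Among other results they prove W[1]-hardness of that problem. These papers concern the optimum of a given instance. A worst-case guarantee appears in the work of Kleinberg, Oren and Raghavan~\cite{KOR}: for a sophisticated agent who collects rewards, deleting a constant fraction of the arcs turns an exponential loss into a polynomial one. For the naive cost-minimizing agent considered here, we know of no earlier bound below the trivial $\Oh(n^2)$ on the number of deletions that give ratio $1+\varepsilon$.

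For unbiased agents, Miller et al.~\cite{Miller} study deleting edges to make a given path the unique shortest one, and Gima et al.~\cite{Gima} study making some shortest path unique. Our Lemma~\ref{lem:isolate} is an extremal statement of this kind, with a margin. We use two known devices. One is to allow an arc an error proportional to its length in a topological order, as in Bernstein, Probst Gutenberg and Wulff-Nilsen~\cite{BPW}. The other is to cut between two small consecutive levels, as in Even and Tarjan~\cite{ET}.

\section{Guiding the agent with high probability}\label{sec:whp}

In this section we extend the cheap repair from the example to all task graphs.

We identify the vertices with $1,\dots,n$ in a topological order, and ignore those from which $t$ cannot be reached. The \emph{span} of an arc $vu$ is $u-v$. The spans along a path add up to less than $n$. The \emph{slack} of an arc is $\slk(vu)=w(vu)+d(u)-d(v)\ge0$. An $s$-$v$ path $Q$ satisfies $w(Q)+d(v)=D+\sum_{e\in Q}\slk(e)$, and
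\begin{equation}\label{eq:slack}
b\,\zeta(vu)=d(v)+\slk(vu)+(b-1)\,w(vu).
\end{equation}

For each $v\ne t$ fix an arc $vv^+$ of slack zero. We call it the \emph{tree arc} of $v$ and denote its weight by $w_v$. Any other arc $e$ leaving $v$ with $\zeta(e)\le(1+\gamma)\zeta(vv^+)$ is a \emph{rival}. Deleting rivals changes no distance to $t$, so afterwards only tree arcs and rivals can be admissible. If exactly one rival remains at $v$, then it is admissible, and the agent at $v$ takes it with probability at least $1/2$.

\begin{theorem}\label{thm:whp}
Let $\varepsilon,\delta\in(0,1)$ and $0\le\gamma\le\beta\varepsilon/(4n)$. In polynomial time one can find a set of arcs $F$ such that $d_F=d$, $\Pr(X_F\le1+\varepsilon)\ge1-\delta$, and
\[
|F|\le16\,n\lceil\log n\rceil\lceil\log(n/\delta)\rceil+\frac{4n}{\beta\varepsilon}+n.
\]
\end{theorem}

\begin{proof}
Put $\eta=\varepsilon D/(2n)$. A rival $vu$ is \emph{long} if $bw_v\le\eta(u-v)$, and \emph{short} otherwise. By~\eqref{eq:slack} and $\zeta(vv^+)\le d(v)$, every rival at $v$ has slack at most $bw_v+\gamma b\,d(v)$. Hence, if $d(v)\le2D$, a long rival $vu$ has slack at most $2\eta(u-v)$. Consider a path from $s$ made of tree arcs and long rivals. By induction along the path, its total slack is at most $2\eta n=\varepsilon D$ and all its vertices have $d(v)\le2D$. So every such $s$-$t$ path has weight at most $(1+\varepsilon)D$.

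Let $\rho(v)$ be the number of long rivals leaving $v$, and let $\rho(S)=\sum_{v\in S}\rho(v)$. Put
\[
C=\lceil\log(n/\delta)\rceil,\qquad B=8C\lceil\log n\rceil.
\]
Algorithm~\ref{alg} walks along tree arcs. When it can cheaply offer the agent $C$ chances to move to the same vertex $u$, it keeps these $C$ or more arcs and \emph{jumps} to $u$. Let $P$ be the $s$-$t$ path traced by the algorithm. A vertex is removed from the list at most once, so it keeps at most one rival. Every kept arc ends on $P$.

\begin{algorithm}[t]
\caption{Choosing the arcs to delete}\label{alg}
\begin{algorithmic}[1]
\STATE $v:=s$, and $\Lambda:=$ the empty list
\WHILE{$v\ne t$}
\STATE append $v$ to $\Lambda$
\IF{there are a vertex $u$ and a suffix $S$ of $\Lambda$ such that $\rho(S)\le B(u-v)$ and at least $C$ vertices of $S$, including $v$, have a long rival ending in $u$}
\STATE mark all long rivals from $S$ to $u$ as \emph{kept}
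\STATE remove $S$ from $\Lambda$ and put $v:=u$
\ELSE
\STATE $v:=v^+$
\ENDIF
\ENDWHILE
\STATE \textbf{return} the set $F$ of all rivals that leave a visited vertex and are not kept
\end{algorithmic}
\end{algorithm}

\smallskip\noindent\emph{Probability of failure.}
If the agent uses only arcs of $P$ and kept arcs, then $X_F\le1+\varepsilon$. Otherwise, the first other arc that he uses is the tree arc of a vertex $v$ at which the algorithm jumped. Let $S$ and $u$ belong to this jump.

We claim that in this case he has visited every $x\in S$. If not, he passed over $x$ by a kept arc $yz$ with $y<x<z\le v$. This arc was marked during a jump from the predecessor $v'$ of $z$ on $P$, and $x\le v'<v$. At that moment $x$ was in the list, after $y$. So $x$ was removed together with $y$, which contradicts $x\in S$.

Since $u>v$, the agent has declined all kept arcs from $S$ to $u$. This has probability at most $2^{-C}\le\delta/n$. There are fewer than $n$ jumps, so the probability of failure is at most $\delta$.

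\smallskip\noindent\emph{Short rivals.}
The arcs leaving $v$ have distinct spans, so at most $bw_v/\eta$ of them are short rivals. Over the vertices that $P$ leaves by a tree arc, this sums to at most $2bD/\eta=4bn/\varepsilon$. At a vertex that $P$ leaves by a long rival, $bw_v/\eta$ is at most the span of that rival. These vertices contribute at most $n$.

\smallskip\noindent\emph{Long rivals.}
The removed suffixes have at most $Bn$ long rivals in total, because the spans of the jumps add up to less than $n$. Let $\Lambda$ be the final list and $R=\rho(\Lambda)$. It remains to prove that $R\le Bn$. Observe that the algorithm did not jump at any $v\in\Lambda$, and that when it appended $v$, the list was exactly the prefix of $\Lambda$ ending in $v$.

Fix a power of two $\ell<n$, and consider the long rivals leaving $\Lambda$ whose span is in $[\ell,2\ell)$. Split $\{1,\dots,n\}$ into $\lceil n/\ell\rceil$ windows of at most $\ell$ consecutive numbers. Within each window, split $\Lambda$ greedily into consecutive groups, each of which is a single vertex or has $\rho$-value at most $B\ell$. Two consecutive groups of one window have total $\rho$-value above $B\ell$. So there are at most $2R/(B\ell)+\lceil n/\ell\rceil$ groups.

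The arcs under consideration that leave one group have at most $2\ell$ different heads. Each head $u$ receives at most $C$ of them. This is clear for a single vertex. If a larger group sent $C$ such arcs to $u$, let $v$ be the last of their tails and let $S$ be the part of the group up to $v$. Then $\rho(S)\le B\ell\le B(u-v)$, and the algorithm would have jumped at $v$.

Thus there are at most $2\ell C\,(2R/(B\ell)+\lceil n/\ell\rceil)\le4CR/B+4Cn$ such arcs. Summing over the at most $\lceil\log n\rceil$ values of $\ell$ gives $R\le R/2+Bn/2$, that is, $R\le Bn$.
\end{proof}

\section{Reducing the expected cost}\label{sec:exp}

Theorem~\ref{thm:whp} does not yet control the expectation, since a rare failure can be exponentially expensive. In this section we first limit the damage and then make it unlikely enough.

\begin{theorem}\label{thm:exp}
Fix $\beta,\varepsilon\in(0,1)$ and let $0\le\gamma\le\beta\varepsilon/(8n)$. In polynomial time one can find a set $F$ of $\Oh(n^{4/3}\log^{2/3}n)$ arcs such that $\Em(X_F)\le1+\varepsilon$.
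\end{theorem}

\begin{proof}
None of our deletions will change a distance to $t$. So an admissible arc $vu$ always has $\zeta(vu)\le(1+\gamma)d(v)\le2d(v)$, which gives
\begin{equation}\label{eq:step}
w(vu)\le2d(v)\qquad\text{and}\qquad d(u)\le2b\,d(v).
\end{equation}
Let $h=\lceil(n/\log n)^{1/3}\rceil$ and $V_i=\{v:(2b)^iD<d(v)\le(2b)^{i+1}D\}$. For some even $i$ with $0\le i<2h$ we have $|V_i|+|V_{i+1}|\le n/h$. Delete the at most $n^2/h^2$ arcs from $V_i$ to $V_{i+1}$. They have positive slack, so the distances are preserved. By~\eqref{eq:step}, the agent now never reaches a vertex with $d(v)>(2b)^{i+1}D$. His cost of irrationality is therefore at most $W=2n(2b)^{2h}$, and this stays true after further deletions that preserve distances.

Apply Theorem~\ref{thm:whp} to the remaining graph with accuracy $\varepsilon/2$ and $\delta=\varepsilon/(2W)$. Then $\Em(X_F)\le1+\varepsilon/2+\delta W=1+\varepsilon$, and
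\[
|F|\le n^2/h^2+\Oh\bigl(n(h+\log n)\log n\bigr)=\Oh(n^{4/3}\log^{2/3}n).\qedhere
\]
\end{proof}

\section{Guiding the agent with certainty}\label{sec:sure}

By the example, certainty may take $\Omega(n^2)$ deletions as long as distances are preserved. In this section we change them. We start with a lemma about graphs that does not involve the agent.

An $s$-$t$ path $P$ is \emph{$\lambda$-isolated} in a graph if, for the distances of that graph, the arcs of $P$ have slack zero and all other arcs leaving vertices of $P$ have slack at least $\lambda$. An arc into a vertex that cannot reach $t$ has infinite slack.

\begin{lemma}\label{lem:isolate}
For every $\lambda>0$ one can find in polynomial time an $s$-$t$ path $P$ with $w(P)\le D+\lambda n$ and a set of at most $2n\lceil\sqrt n\rceil+n$ arcs whose deletion makes $P$ $\lambda$-isolated.
\end{lemma}

\begin{proof}
Let $q=\lceil\sqrt n\rceil$ and let $P_0$ be a shortest $s$-$t$ path. We delete arcs in three rounds.

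First, delete the at most $nq$ arcs outside $P_0$ that have span at most $q$. In the remaining graph, let $P=v_0v_1\dots v_p$ be an $s$-$t$ path that is shortest for the weights $w+\lambda$. Comparison with $P_0$ gives $w(P)\le D+\lambda n$.

Second, delete the arcs of $P_0$ that are not in $P$. Now every arc outside $P$ has span greater than $q$.

Third, delete every arc $v_au$ outside $P$ with $u\le v_{\min\{a+q,p\}}$. If $v_i<u\le v_{i+1}$, then such an arc has $i-q<a\le i$. So this round deletes at most $nq$ arcs.

Consider a remaining path $Q$ from $v_a$ to $v_c$, $c>a$, that has no arc and no inner vertex in $P$. By the second round, $Q$ has fewer than $n/q\le q$ arcs. By the third round, $c-a>q$. The choice of $P$ now gives $w(Q)\ge w(v_a\dots v_c)+\lambda$. Every path from a vertex of $P$ to $t$ consists of arcs of $P$ and such paths $Q$. Hence $P$ is $\lambda$-isolated.
\end{proof}

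A present-biased agent can still leave an isolated path. The next lemma shows that any one vertex tempts him only logarithmically often.

\begin{lemma}\label{lem:margin}
Let $P$ be a $\lambda$-isolated path of weight $W\ge\lambda>0$, and let $\gamma\le\beta\lambda/(2W)$. One can find in polynomial time at most $n(1+2b\ln(2bW/\lambda))$ arcs whose deletion makes the agent follow $P$ with certainty.
\end{lemma}

\begin{proof}
The arcs of $P=v_0\dots v_p$ are the tree arcs of their tails. Delete all rivals at the vertices of $P$. Then the agent follows $P$, and it remains to count the deleted arcs with a given head $u$.

Write $w_a=w(v_av_{a+1})$ and $y_a=d(u)-d(v_{a+1})$. Suppose that $e=v_au$ is a rival. Since $\gamma b\,\zeta(v_av_{a+1})\le\gamma bW\le\lambda/2$ and $\slk(e)\ge\lambda$, we have
\[
b\,w(e)+y_a\le b\,w_a+\lambda/2\qquad\text{and}\qquad w(e)+y_a\ge w_a+\lambda.
\]
Subtracting the first inequality from $b$ times the second gives $(b-1)y_a\ge(b-\frac12)\lambda$, so $y_a\ge\lambda$. The first inequality then gives $w_a\ge\beta y_a/2$. In particular $y_a\le2bW$. Moreover, every $a'<a$ satisfies
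\[
y_{a'}\le y_{a-1}=y_a-w_a\le(1-\beta/2)\,y_a.
\]
So the values $y_a$ of the rivals with head $u$ lie in $[\lambda,2bW]$, and each is at least $e^{\beta/2}$ times the previous one. There are at most $1+2b\ln(2bW/\lambda)$ of them.
\end{proof}

\begin{theorem}\label{thm:sure}
Let $\varepsilon\in(0,1)$ and $0\le\gamma\le\beta\varepsilon/(4n)$. In polynomial time one can find a set $F$ of $\Oh(n^{3/2}+bn\log(bn/\varepsilon))$ arcs such that $X_F\le1+\varepsilon$ with certainty.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:isolate} with $\lambda=\varepsilon D/n$. The path has weight $W\le(1+\varepsilon)D\le2D$, so $\gamma\le\beta\lambda/(2W)$. Now apply Lemma~\ref{lem:margin}.
\end{proof}

\begin{corollary}\label{cor:int}
If $\gamma=0$ and the weights are integers, then one can find in polynomial time a set $F$ of $\Oh(bn\log(2bD))$ arcs such that $X_F=1$ with certainty.
\end{corollary}

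\begin{proof}
Starting from $s$, repeatedly follow the arc of slack zero with the largest span, and delete the other arcs of slack zero with the same tail. Each step deletes fewer arcs than its span, so fewer than $n$ arcs are deleted. By integrality the resulting shortest path is $1$-isolated, and Lemma~\ref{lem:margin} applies.
\end{proof}

\section{Matching lower bounds}\label{sec:lower}

In this section we show that none of the three exponents can be improved.

A \emph{layer} is a set of vertices with no arcs among them. A \emph{link} $A\Rightarrow B$ consists of all arcs from layer $A$ to layer $B$. Put $r=(1+b)/2$, so that $1<r<b$. A \emph{ladder} of height $H$ and width $L$ has layers $Z_0,\dots,Z_H$ with $|Z_1|=\dots=|Z_H|=L$, and links $Z_l\Rightarrow Z_{l+1}$ of weight zero. Our first bound is the exponential example of Kleinberg and Oren~\cite{KO} with vertices replaced by layers.

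\begin{lemma}\label{lem:ladder}
Join each vertex of the layer $Z_l$ of a ladder to $t$ by an arc of weight $r^l$, for $0\le l\le H$. If $(1+\gamma)r<b$ and fewer than $L$ arcs are deleted, then an agent who starts in $Z_0$ pays $r^H$.
\end{lemma}

\begin{proof}
For $z\in Z_l$ with $l<H$, one of the $L$ paths $zz't$ with $z'\in Z_{l+1}$ survives. Its first arc has perceived cost at most $\beta r^{l+1}$, so the arc $zt$ is not admissible.
\end{proof}

Take $Z_0=\{s\}$, so that $D=1$, and let $0\le\gamma\le1/n$. A constant $H$ shows that $\Omega(n)$ deletions can be necessary to have $X_F\le2$ with positive probability. The choice $H=\lceil\log_rn\rceil$ shows that $\Omega(n/\log n)$ deletions can be necessary to have $X_F<n$ with positive probability.

Going beyond $n$ is harder, because $s$ and $t$ have fewer than $n$ neighbours. The designer can narrow a graph down to one path starting from either end. We build a graph in which this narrowing is expensive, and put one copy of it on each side of a ladder.

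\begin{theorem}\label{thm:lower}
Fix $\beta\in(0,1)$ and $c\ge1$. There is $c'>0$ such that the following holds for all sufficiently large $n$ and all $\gamma$ with $n^{-c}\le\gamma\le1/n$.
\begin{itemize}
\item[(a)] For every $\delta\in[0,1/2]$ there is a model on $n$ vertices with $\Pr(X_F\ge\sqrt n)>\delta$ whenever $|F|\le c'n\min\{\log(1/\delta),\sqrt n\}/\log^3n$. Here $\log(1/0)=\infty$.
\item[(b)] There is a model on $n$ vertices with $\Em(X_F)\ge\sqrt n$ whenever $|F|\le c'n^{4/3}/\log^2n$.
\end{itemize}
\end{theorem}

We prove the theorem after three lemmas. In the next two constructions every layer has a \emph{price}, which is the weight of all arcs leaving it. The price of a path, or of a sequence of layers, is the sum of the prices of its layers.

Given $F$, a link is \emph{sound} if $F$ contains less than a quarter of its arcs. A \emph{sound route} is a sequence of layers joined by sound links. If $A\Rightarrow B$ is sound and $A'$ contains at least half of $A$, then more than half of $B$ is reached from $A'$ in $G-F$. Otherwise all arcs from half of $A$ to half of $B$ would be deleted. By induction and symmetry, a sound route with at least one link has the following property in $G-F$.
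\begin{quote}
$(\ast)$ From any set containing at least half of the first layer, more than half of the last layer can be reached along the route. Any set containing at least half of the last layer can be reached along the route from more than half of the first layer.
\end{quote}

\medskip\noindent\textbf{Bridges.}
The \emph{bridge} $T_h$ has an entry layer and an exit layer of size $2^h$. The bridge $T_0$ is one vertex of price zero, which is both its entry and its exit. For $h\ge1$, take two copies $T',T''$ of $T_{h-1}$ and three new layers $A,J,B$ of size $2^h$ with prices $0,4^h,0$. The entry is $A$, the exit is $B$, and the new links are
\[
A\Rightarrow J\Rightarrow B,\qquad A\Rightarrow\operatorname{entry}(T'),\qquad\operatorname{exit}(T')\Rightarrow\operatorname{entry}(T''),\qquad\operatorname{exit}(T'')\Rightarrow B.
\]
Thus $T_h$ has $(3h+1)2^h$ vertices and can be crossed at price zero.

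\begin{lemma}\label{lem:bridge}
(a) If $F$ contains $f<4^h/16$ arcs of $T_h$, then there is a sound route from the entry to the exit of price at most $64f$.
(b) A path from the entry to the exit with $p$ vertices has price at least $4^h/p-p$.
\end{lemma}

\begin{proof}
Both claims hold for $h=0$, and we use induction.

(a) Each new link has at least $4^{h-1}$ arcs, so it is sound. If each of $T',T''$ has lost fewer than $4^{h-1}/16$ arcs, join their routes. Otherwise $f\ge4^h/64$, and the route $A,J,B$ has price $4^h\le64f$.

(b) A path through $J$ has price $4^h$. Any other path has $p'$ vertices in $T'$ and $p''$ vertices in $T''$, where $p'+p''\le p$. Its price is at least $4^{h-1}(1/p'+1/p'')-p\ge4^h/p-p$.
\end{proof}

\medskip\noindent\textbf{Corridors.}
Let $M=2^h\ge16$, let $k$ and $K$ be integers with $1\le k\le M^{3/2}/20$ and $K\ge5$, and let $\theta$ be a rational number in $[\gamma/10,\gamma/5]$. Define $\pi_1,\dots,\pi_K$ and $\Pi_i=\sum_{j\ge i}\pi_j$ by
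\[
\pi_i=\theta\quad(i\ge K-3),\qquad\pi_i=\Pi_{i+1}/3\quad(i\le K-4).
\]
Then $\Pi_{K+1}=0$ and $\Pi_1=4\theta(4/3)^{K-4}$.

A \emph{corridor} consists of a source vertex, $K$ stages, and a last layer of size $M$. The source and the last layer have price zero. Stage $i$ has two parts. One is a copy of $T_h$ with all prices multiplied by $\pi_i/(192k)$. The other is a layer $U_i$ of size $M$ and price $\pi_i$. Every layer of the bridge is linked to $U_i$. Both $U_i$ and the exit of the bridge are linked to the entry of the next bridge or, if $i=K$, to the last layer. The source is linked to the entry of the first bridge.

A vertex of the bridge of stage $i$ is \emph{free} if more than half of its arcs to $U_i$ are outside $F$. No other vertex is called free.

\begin{lemma}\label{lem:corridor}
Suppose that at most $k$ arcs of a corridor are deleted.
\begin{itemize}
\item[(a)] At most $2k/M$ vertices of the bridges are not free. A path that crosses stage $i$ and meets no free vertex there has price at least $\pi_i$ within this stage.
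\item[(b)] There is a sound route from $U_i$ to the last layer of price at most $\pi_i+\Pi_{i+1}/3$. If $i\ge K-3$, there is also one with at most seven links and price at most $4\theta$.
\item[(c)] If some vertex of the last layer is at distance $\nu<\Pi_1$ from the source, then more than half of the last layer is at distance at most $\nu+\theta$ from the source.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A bridge vertex that is not free has lost at least $M/2$ outgoing arcs. A path through $U_i$ pays $\pi_i$ there. A path that avoids $U_i$ and the free vertices crosses the bridge with $p\le2k/M$ vertices. Since $M^3\ge400k^2$, we have $M^2/p-p\ge200k-2k\ge192k$. By Lemma~\ref{lem:bridge}(b), the path pays at least $\pi_i$.

(b) As $k<M^2/16$, all links between layers of size $M$ are sound. By Lemma~\ref{lem:bridge}(a), the bridge of each stage $j>i$ has a sound route of price at most $\pi_j/3$. Joining these routes gives the first claim. For the second, go from $U_i$ to the entry of the next bridge, then to $U_{i+1}$, and so on.

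(c) Let $Q$ be a path of weight $\nu$ from the source to the last layer. By (a) it meets a free vertex. Let $v$ be the last one, and let $i$ be its stage. Let $a$ be the weight of $Q$ up to and including the arc leaving $v$. By (a) we have $\nu\ge a+\Pi_{i+1}$. More than half of $U_i$ is at distance at most $a$. By (b) and $(\ast)$, more than half of the last layer is at distance at most
\[
a+\pi_i+\Pi_{i+1}/3\le a+\Pi_{i+1}+\theta\le\nu+\theta.\qedhere
\]
\end{proof}

\medskip\noindent\textbf{The task graph.}
Take a corridor with source $s$ and last layer $Z_0$. Take a second corridor and reverse all its arcs, keeping their weights. Call its last layer $Y$ and its source $t$. Extend $Z_0$ to a ladder of height $H$ and width $L=\lceil8\sqrt k\rceil\le M$. For $0\le l\le H$, add a link $Z_l\Rightarrow Y$ of weight $r^l$. Both corridors can be crossed for free, so $D=1$.

The second corridor keeps most vertices of each ladder layer almost equally attractive. The first corridor prevents the designer from choosing where the agent enters the ladder.

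\begin{lemma}\label{lem:main}
Suppose that this graph has at most $n$ vertices, that $\Pi_1\ge\sqrt n$, that $0<\gamma\le1/n$, and that $n$ is sufficiently large in terms of $\beta$. Then for every $F$ with $|F|\le k$, either $d_F(s)\ge\sqrt n$ or
\[
\Pr(X_F\ge r^H)>n^{-(2k/M+2K+10)}.
\]
\end{lemma}

\begin{proof}
Assume that $d_F(s)<\sqrt n$, and let $\nu=\min_{y\in Y}d_F(y)$. Then $\nu<\sqrt n\le\Pi_1$. By Lemma~\ref{lem:corridor}(c), more than half of the vertices $y\in Y$ have $d_F(y)\le\nu+\theta$.

Call a vertex of the ladder \emph{open} if it has lost fewer than $L/4$ outgoing arcs. At most $4k/L\le L/16$ vertices of the ladder are not open. Every $z\in Z_l$ has $d_F(z)\ge\nu+r^l$. An open $z\in Z_l$ keeps its arcs to more than half of $Y$, so it has $d_F(z)\le\nu+r^l+\theta$.

\smallskip\noindent\emph{Climbing the ladder.}
Let $z\in Z_l$ be open, where $l<H$. An arc $e$ from $z$ to $Y$ has $b\zeta_F(e)\ge\nu+br^l$. An arc $e$ from $z$ to $Z_{l+1}$ has $b\zeta_F(e)\ge\nu+r^{l+1}$, and if its head is open, then $b\zeta_F(e)\le\nu+r^{l+1}+\theta$. As $\theta\le\gamma$, all remaining arcs from $z$ to open vertices of $Z_{l+1}$ are admissible. There are at least $3L/4-L/16\ge L/2$ of them. No arc from $z$ to $Y$ is admissible, because for large $n$
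\[
(1+\gamma)(\nu+r^{l+1}+\theta)\le\nu+r^{l+1}+\gamma(\sqrt n+r+1)\,r^l<\nu+br^l.
\]
So the agent moves to $Z_{l+1}$. If that layer has $j$ vertices that are not open, he lands on one of them with probability at most $2j/L$. Summed over all layers, this is at most $1/8$. Thus from an open vertex of $Z_0$ he reaches $Z_H$, and pays at least $r^H$, with probability at least $7/8$.

\smallskip\noindent\emph{Reaching the ladder.}
Put $\mu=\nu+1$, and let $O$ be the set of open vertices of $Z_0$. All vertices of the first corridor have $d_F\ge\mu$. The set $O$ contains more than half of $Z_0$, and $d_F\le\mu+\theta$ on $O$. At a vertex before $Z_0$ all outgoing arcs have the same weight, so the agent ranks them by the distances of their heads. In particular, the first arc of a shortest path to $t$ is admissible there.

Let $v$ be a free vertex of stage $i$ of the first corridor. We combine Lemma~\ref{lem:corridor}(b) with $(\ast)$ for the set $O$. If $i\le K-4$, then $\Pi_{i+1}\ge4\theta$, and $v$ keeps an arc to some $u(v)\in U_i$ with
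\begin{equation}\label{eq:exit}
d_F(u(v))\le\mu+\theta+\tfrac23\Pi_{i+1}<\mu+\Pi_{i+1}.
\end{equation}
If $i\ge K-3$, then $G-F$ has a path $R(v)$ from $v$ to $O$ with at most eight arcs, whose heads all have $d_F\le\mu+5\theta\le(1+\gamma)\mu$. All arcs of $R(v)$ are therefore admissible.

We call the agent \emph{unlucky} if, until he reaches $Z_0$, his moves obey the following rules.
\begin{enumerate}
\item At a vertex that is not free, he takes the first arc of a shortest path to $t$ in $G-F$.
\item At a free vertex $v$ of a stage $i\le K-4$, he moves to $u(v)$ if this arc is admissible. If it is not, nothing is required.
\item From the first free vertex $v$ that he meets in a stage $i\ge K-3$, he follows $R(v)$. From then on the other rules do not apply.
\end{enumerate}
Along any walk that obeys the rules, rule~1 prescribes at most $1+K+2k/M$ moves, rule~2 at most one move per stage, and rule~3 at most eight moves. Given the past, each prescribed move is made with probability at least $1/n$. So the agent is unlucky with probability at least $n^{-(2k/M+2K+9)}$.

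We claim that an unlucky agent comes to use rule~3, and so reaches $O$. Suppose not. If he meets no free vertex at all, then he crosses the corridor along a shortest path. Lemma~\ref{lem:corridor}(a) gives $d_F(s)\ge\Pi_1\ge\sqrt n$, a contradiction.

Otherwise, let $v$ be the last free vertex that he meets, let $i\le K-4$ be its stage, and let $v'$ be his next vertex. Either $v'=u(v)$, or the arc to $v'$ is admissible while the arc to $u(v)$ is not. In both cases $d_F(v')\le d_F(u(v))$. From $v'$ to $Z_0$ he follows a shortest path to $t$, and he crosses the stages $i+1,\dots,K$ without meeting a free vertex. By Lemma~\ref{lem:corridor}(a), $d_F(v')\ge\mu+\Pi_{i+1}$. This contradicts~\eqref{eq:exit}.

The lemma follows by multiplying the two probabilities, since $7/8>1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K\ge5$ be the least integer with $\Pi_1\ge\sqrt n$. Since $n^{-c}\le\gamma\le1/n$, we have $K=\Theta(\log n)$. A corridor has $\Theta(KM\log M)$ vertices. Let $M$ be the largest power of two for which the two corridors together have at most $n/2$ vertices. Then $M=\Theta(n/\log^2n)$. Below we choose $k$ and $H$ with $HL\le n/2$, and we add isolated vertices to have exactly $n$. Note that $d_F(s)\ge\sqrt n$ implies $X_F\ge\sqrt n$ with certainty.

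(a) If $\log_n(1/\delta)<4K+20$, then $\log(1/\delta)=\Oh(\log^2n)$, and the bound $\Omega(n/\log n)$ obtained from Lemma~\ref{lem:ladder} is enough. Otherwise put
\[
k=\Bigl\lfloor M\cdot\min\Bigl\{\frac{\sqrt M}{20},\frac{\log_n(1/\delta)}4\Bigr\}\Bigr\rfloor,\qquad H=\lceil\log_rn\rceil.
\]
Then $k$ has the required order and $HL=\Oh(n^{3/4}\log n)$. Also $2k/M+2K+10\le\log_n(1/\delta)$, so Lemma~\ref{lem:main} gives $\Pr(X_F\ge\sqrt n)>\delta$.

(b) Put $k=\lfloor c'n^{4/3}/\log^2n\rfloor$ and $H=\lceil(2k/M+2K+11)\log_rn\rceil$. Then $k\le M^{3/2}/20$ for large $n$. We have $H=\Oh(c'n^{1/3}\log n+\log^2n)$ and $L=\Oh(n^{2/3}/\log n)$, so $HL\le n/2$ if $c'$ is small enough. By Lemma~\ref{lem:main}, either $d_F(s)\ge\sqrt n$, or $\Em(X_F)\ge r^Hn^{-(2k/M+2K+10)}\ge n$.
\end{proof}

\section{Parameterized complexity of reducing the cost}\label{sec:hard}

A given instance may need far fewer deletions than the worst case. In this section we show that such instances are hard to recognize, even with exact ties.

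We reduce from \textsc{Multicolored Clique}. Its input is a graph with $k$ color classes of $N$ vertices each, and the question is whether some clique has one vertex in every class. This problem is NP-hard, and it is W[1]-hard parameterized by $k$~\cite{Cygan}. As in~\cite{B24}, the agent compares a distance with a threshold. We also use arcs that he plans to take and never takes, like the shortcuts in~\cite{KO,AK}. They let us make him run a whole program of comparisons.

\begin{theorem}\label{thm:hard}
Fix rational $\beta,\varepsilon,\alpha\in(0,1)$ and let $\gamma=0$. Given a model on $n$ vertices with $X_\emptyset\ge3$ and an integer $k\le n^\alpha$, it is NP-hard, and W[1]-hard parameterized by $k$, to distinguish between the following cases.
\begin{itemize}
\item[(i)] Some set $F$ of at most $k$ arcs gives $X_F\le1+\varepsilon$ with certainty.
\item[(ii)] No set of at most $n^{1-\alpha}$ arcs changes the cost paid by the agent.
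\end{itemize}
The same holds for deleting vertices other than $s$ and $t$.
\end{theorem}

\begin{proof}
Encode a choice of vertices by $x\in\{0,\dots,N,\infty\}^k$. Consider a program that first checks $1\le x_i\le N$ for all $i$. Then, for each pair of non-adjacent vertices of different colors, it checks that they are not both chosen. It is an acyclic branching program of polynomial size with queries ``$x_i\le a$?'', where $0\le a\le N$ is an integer. It has one accepting and one rejecting node, and it accepts exactly the cliques. By adding dummy queries, we may assume that every run makes exactly $T$ queries. Choose an integer
\[
A>\max\{2(N+1)/(1-\beta),\ (T+1)(N+1)/\varepsilon\}.
\]

For each color $i$ create a path $c_{i,0}\dots c_{i,N}$ with arcs of weight zero, and join each $c_{i,a}$ to $t$ by an arc of weight $N-a$. A set $F$ determines the input $x_i(F)=d_F(c_{i,0})$. We have $x_i(\emptyset)=0$, and deleting the arc entering $c_{i,N-a+1}$ sets $x_i$ to any desired $a\in\{1,\dots,N\}$.

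The rest of the graph consists of $s$, $t$ and layers of size $L$, to be chosen later. Each node $q$ of the program has a layer $V_q$.
\begin{itemize}
\item A query $q$ of the form ``$x_i\le a$?'' has two more layers $V_q^+$ and $V_q^-$, with links of weight zero from $V_q$. Each vertex of $V_q^+$ has a \emph{bait} arc of weight $A$ to $c_{i,0}$. Each vertex of $V_q^-$ has a bait arc of weight $A+a+\frac12$ to $t$. Links of weight $N+1$ lead from $V_q^+$ and $V_q^-$ to the layers of the nodes that follow the answers yes and no, respectively.
\item Each vertex of the accepting layer has an arc of weight $A$ to $t$. The rejecting layer is the layer $Z_0$ of a ladder as in Lemma~\ref{lem:ladder}, with all weights multiplied by $A$ and a constant height $H$ such that $r^H\ge3$.
\item The vertex $s$ is linked with weight zero to a layer $V_0$. Each vertex of $V_0$ has a bait arc of weight $A$ to $t$. A link of weight $N+1$ leads from $V_0$ to the layer of the first query.
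\end{itemize}

Let $|F|<L$, so that one of any $L$ arc-disjoint paths survives. All vertices in the layers have $d_F\ge A$, and $d_F(s)=A$.

The tail of a bait has $L$ arc-disjoint paths to $t$ through the next layer, each of weight at most $A+N+1$ after its first arc. So it has an arc of perceived cost at most $N+1+\beta(A+N+1)<A$. Hence the agent never takes a bait.

Suppose that he is in the layer $V_q$ of a query ``$x_i\le a$?''. The least distance of a remaining out-neighbour in $V_q^-$ is $A+a+\frac12$. In $V_q^+$ it is $A+x_i(F)$ if $x_i(F)\le N$, and at least $A+N+1$ otherwise. So he moves to $V_q^+$ exactly when $x_i(F)\le a$. Thus he runs the program on $x(F)$. If it accepts, he pays $(T+1)(N+1)+A\le(1+\varepsilon)A$. If it rejects, as it does for $F=\emptyset$, he pays $(T+1)(N+1)+Ar^H$ by Lemma~\ref{lem:ladder}.

Let $m$ be the number of layers plus $k(N+1)+2$, and put $L=m^{\lceil1/\alpha\rceil}$. The construction has polynomial size, and $L\le n\le mL\le L^{1+\alpha}$. Therefore $k<m\le n^\alpha$, $k<L$ and $n^{1-\alpha}<L$. If there is a clique, we are in case (i). If there is none, we are in case (ii).

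For vertex deletion, delete $c_{i,N-a+1}$ to set $x_i=a$, and put $x_i=\infty$ if $c_{i,0}$ is deleted. Each family of $L$ paths used above can be chosen internally vertex-disjoint, so the same argument applies.
\end{proof}

In this reduction $d_F(s)=D$ for all $F$ with $|F|<L$. So the theorem holds equally when the cost is divided by the optimum of the resulting graph, as in the question of~\cite{DFI}. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the answer to that question is negative.

\section{Conclusion}

For an agent with inverse-polynomial doubt, we found that the worst-case number of deletions is about $n$, $n^{4/3}$ or $n^{3/2}$, depending on the guarantee that the designer wants. Two questions remain open.

The first is about exact ties. For $\gamma=0$, Theorem~\ref{thm:whp} and Lemma~\ref{lem:ladder} settle the case of high probability up to logarithmic factors, and Corollary~\ref{cor:int} does the same for all three guarantees when the weights are polynomially bounded integers. For $\gamma=0$ and unrestricted weights, our lower bound for expectation and for certainty is only $\Omega(n)$. Can the exponents $4/3$ and $3/2$ be lowered in this case?

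The second is about the designer's knowledge. Algorithm~\ref{alg} uses the exact value of $\beta$ to decide which arcs the agent is willing to take. Suppose that $\beta$ is only known to lie in a fixed interval. Is there always one set of almost linearly many arcs whose deletion guides the agent with high probability for every $\beta$ in this interval?

\end{document}
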